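# A Short Proof of the Limit Theorem for the Estimated Transformation Function in Fully Nonparametric Models with Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kloodt (2020b) proposed two estimators of the transformation function in a fully nonparametric heteroscedastic model. He derived their limit distributions and a uniform rate of convergence. A short, self-contained proof of that theorem is given. The criterion behind the first estimator depends on all nuisance estimators through one random threshold, and a single expansion of this threshold replaces the functional calculus of the original proof. For a univariate regressor no stronger assumptions are needed. With adjusted kernel and bandwidth conditions the proof covers every dimension, as Kloodt conjectured. The appendix contains the assumptions and all proofs.

## 1 Introduction

Let a real response $Y$ and a regressor $X\in\mathbb R^d$ be linked by
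$$h(Y)=g(X)+\sigma(X)\varepsilon,\tag{1.1}$$
where $h$ is strictly increasing and $\varepsilon$ is independent of $X$. None of $h,g,\sigma$ is confined to a parametric family, and $h$ is to be estimated.

Parametric families for $h$ go back to Box and Cox (1964). Linton et al. (2008) combined them with a nonparametric $g$, and Neumeyer et al. (2016) added a nonparametric $\sigma$. For homoscedastic errors, $h$ was estimated nonparametrically by Horowitz (1996), Chiappori et al. (2015) and Colling and Van Keilegom (2019). The full model was identified by Kloodt (2020a) and estimated by Kloodt (2020b), called *the source* below. The proof of its main result, Theorem 3.5, appears to be the only one available. It verifies six high-level conditions in the manner of Chen et al. (2003). This takes directional derivatives with respect to three nuisance functions, remainder and continuity bounds for each, and brackets built from five parameters. Several steps, including the uniform rate and the nondegeneracy of the criterion, are left to the thesis of Kloodt (2019).

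Four observations shorten the argument.

1. The inequality "residual $\le e$" means $Y\le\hat T(X)$ for one smooth random function $\hat T$. The source also inverts this inequality, but then varies each nuisance function separately. Here $\hat T$ itself is placed in a Hölder ball, and its defining equation is expanded once.
2. Identification and nondegeneracy both hold because a line meets a strictly convex or concave graph at most twice.
3. One Bernstein bound yields all kernel rates and also removes the smoothing from the linear terms.
4. The uniform rate follows by comparing logarithmic derivatives after the true and the estimated zero of $h$ have been aligned.

The underlying tools are known. Hölder classes of thresholds were used for residual processes by Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). Smoothed and unsmoothed empirical measures were compared by Yukich (1992) and van der Vaart (1994). Grid arguments for kernel estimators are standard (Hansen, 2008), and the linearisation of $\hat\lambda$ follows the idea of Chiappori et al. (2015). The final minimum distance step is that of Pakes and Pollard (1989), as in the source.

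Section 2 recalls the estimators, Section 3 states the results and Section 4 concludes. Appendix A lists the assumptions, and Appendices B and C give the proofs.

## 2 The Estimator

All estimators in this section are Kloodt's. Let $f$ be the density of $X$ and put $p(y,x)=\int_{-\infty}^yf_{Y,X}(u,x)\,du$. The conditional distribution function of $Y$ is
$$\Phi(y,x)=\frac{p(y,x)}{f(x)}=F_\varepsilon\Big(\frac{h(y)-g(x)}{\sigma(x)}\Big).$$
Except on the bandwidths $h_y,h_x$, the subscripts $y$ and $x$ denote $\partial/\partial y$ and $\partial/\partial x_j$ for a fixed $j$. For a weight function $v$ with compact support $S$, differentiation gives
$$\lambda(y):=\int v\,\frac{\Phi_x}{\Phi_y}\,dx=-\frac{A+Bh(y)}{h'(y)},\qquad A=\int v\Big(g_x-g\frac{\sigma_x}\sigma\Big)dx,\quad B=\int v\,\frac{\sigma_x}\sigma\,dx .$$
By (A4), $h'>0$ and $B\neq0$. Let $y_0$ be the zero of $\lambda$, fix $y_2<y_0<y_1$, and normalise $h(y_0)=0$, $h(y_1)=1$. Then $A=0$ and
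$$\frac{h'}h=-\frac B\lambda,\qquad\lambda'(y_0)=-B,\qquad h=e^{-B\Lambda}\ \text{ on }(y_0,\infty),\quad\text{where }\Lambda(y)=\int_{y_1}^y\frac{du}{\lambda(u)}.$$

### 2.1 Estimation of $\lambda$

With kernels $K$ on $\mathbb R$ and $\mathbf K$ on $\mathbb R^d$, let
$$\hat f_{Y,X}(y,x)=\frac1{nh_yh_x^d}\sum_{i=1}^nK\Big(\frac{y-Y_i}{h_y}\Big)\mathbf K\Big(\frac{x-X_i}{h_x}\Big).$$
Substituting it for $f_{Y,X}$ defines $\hat f,\hat p,\hat\Phi,\hat\lambda$ and $\hat\Lambda$.

### 2.2 Estimation of $y_0$ and $\alpha_2$

Let $\hat y_0$ be a zero of $\hat\lambda$ of smallest modulus. Given $t_n\searrow0$ and an estimator $B^*$ of $B$, the value $\alpha_2=h(y_2)$ is estimated by
$$\alpha_2^*=-\exp\Big(B^*\int_{y_2}^{\hat y_0-t_n}\frac{du}{\hat\lambda(u)}-B^*\hat\Lambda(\hat y_0+t_n)\Big).$$

### 2.3 Estimation of $B$

The explicit estimator is $\tilde B=-\hat\lambda'(\hat y_0)$.

The other estimator measures distance from independence. Fix $0<\tau<\beta<1$. Let $q_0(x)$ and $q_1(x)$ be the $\tau$- and $\beta$-quantiles of $\Phi(\cdot,x)$. Put $\hat q_0(x)=\inf\{y:\hat\Phi(y,x)\ge\tau\}$ and define $\hat q_1$ likewise with $\beta$. With $h_c=e^{-c\Lambda}$ and $\hat h_c=e^{-c\hat\Lambda}$, the residuals are
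$$\hat\varepsilon_{c,i}=\frac{\hat h_c(Y_i)-\hat h_c(\hat q_0(X_i))}{\hat h_c(\hat q_1(X_i))-\hat h_c(\hat q_0(X_i))}.$$
For a compact box $M\subset\mathbb R^d$ and $t\in M$, let
$$w_t(x)=\frac{1_M(x)}{P(X\in M)}\big(1\{x\le t\}-P(X\le t\mid X\in M)\big),$$
and let $\hat w_t$ be its version with empirical probabilities. The criterion, written $G_{nMD}(c,\hat s)$ in the source, and the estimator are
$$G_n(c)(t,e)=\frac1n\sum_{i=1}^n\hat w_t(X_i)1\{\hat\varepsilon_{c,i}\le e\},\qquad\hat B\in\operatorname*{arg\,min}_{c\in[B_1,B_2]}\|G_n(c)\|.$$
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(M\times[e_a,e_b])$.

Two conventions are implicit in the source. First, $0<B_1<B<B_2$; at an endpoint, $\hat B-B$ would have a fixed sign. Second, the formula for $\hat h_c$ is not available at every $Y_i$. In the residuals it is used on the interval $[z_a,z_b]$ of Appendix A.3 and continued monotonically outside. By (C.6), the choice of continuation is immaterial.

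### 2.4 Putting Things together

Define
$$h^*(y)=\begin{cases}\exp\big(-B^*\hat\Lambda(y)\big),&y\ge\hat y_0+t_n,\\ 0,&y=\hat y_0,\\ \alpha_2^*\exp\big(-B^*\int_{y_2}^y du/\hat\lambda(u)\big),&y\le\hat y_0-t_n,\end{cases}$$
with linear interpolation on the two remaining intervals. The choices $B^*=\hat B$ and $B^*=\tilde B$ give the estimators $\hat h$ and $\tilde h$. The definition of $\alpha_2^*$ says exactly that
$$h^*(\hat y_0-t_n)=-h^*(\hat y_0+t_n).\tag{2.1}$$

## 3 Asymptotic Results

Let $P$ be the law of $(Y,X)$ and $P_n$ the empirical measure. Both act on functions of $(z,x)$. Put $u_n=(\log n/(nh_y))^{1/2}$ and
$$a=-\frac1f\Big(\frac v{\Phi_y}\Big)_x,\qquad b=-\frac{v\,\Phi_x}{f\,\Phi_y^2},$$
with $a=b=0$ for $x\notin S$. For $y>y_0$ let $\eta(y)$ be the function
$$\begin{aligned}\eta(y;z,x)={}&-\int_{y_1}^y\frac{a(u,x)\big(1\{z\le u\}-\Phi(u,x)\big)-(b\Phi_y)(u,x)}{\lambda(u)^2}\,du\\&-\frac{b(z,x)}{\lambda(z)^2}\big(1\{z\le y\}-1\{z\le y_1\}\big).\end{aligned}$$
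Assumptions (A1)–(A4) and (B1)–(B4) are in force throughout.

**Lemma 3.1.** *Uniformly on compact sets, $\hat\lambda-\lambda=O_p(u_n)$ and $\hat\lambda'-\lambda'=O_p(u_n/h_y)$. For compact $\mathcal K\subset(y_0,\infty)$, the class $\{\eta(y):y\in\mathcal K\}$ is uniformly bounded, centred and Donsker, and uniformly on $\mathcal K$*
$$\hat\Lambda(y)-\Lambda(y)=P_n\eta(y)+o_p(n^{-1/2}).$$

This is proven in Section C.2. The next lemma, proven in Section C.3, comes from the same expansion.

**Lemma 3.2.** *One has $\hat y_0-y_0=O_p(u_n)$ and $\sqrt{nh_y^3}\,(\tilde B-B)\rightsquigarrow Z_{\tilde B}\sim\mathcal N(0,\sigma_{\tilde B}^2)$, where*
$$\sigma_{\tilde B}^2=\int K'(u)^2\,du\int b(y_0,x)^2f_{Y,X}(y_0,x)\,dx.$$

To describe $\hat B$, rescale $\varepsilon$ affinely so that $F_\varepsilon(0)=\tau$ and $F_\varepsilon(1)=\beta$, and adjust $g$ and $\sigma$ accordingly. This leaves $h,\lambda,B$, the estimators and (M2) unchanged, and the moments in (A2) are never used. Then
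$$q_e(x):=h^{-1}\big(g(x)+e\sigma(x)\big)$$
agrees with the earlier notation for $e=0,1$. Put
$$\xi_e(z,x)=\frac{1\{z\le q_e(x)\}-F_\varepsilon(e)}{f_\varepsilon(e)},$$
and for bounded functions $\varphi$ on $[z_a,z_b]$ define
$$L\varphi(t,e)=f_\varepsilon(e)\,P\Big[\frac{w_t}\sigma\big\{(h\varphi)(q_e)-(1-e)(h\varphi)(q_0)-e\,(h\varphi)(q_1)\big\}\Big].$$
Finally, with $L$ acting on the argument $y$ of $\eta$, let
$$\Gamma=L\Lambda,\qquad\zeta(t,e)=f_\varepsilon(e)\,w_t\,\{\xi_e-(1-e)\xi_0-e\xi_1\}+B\,L\eta(t,e).$$

**Lemma 3.3.** *Assume also (M1)–(M5). Then $\Gamma\ne0$, the function $\psi=-\langle\Gamma,\zeta\rangle/\|\Gamma\|^2$ of $(z,x)$ is bounded and centred, and*
$$\hat B-B=P_n\psi+o_p(n^{-1/2}).$$

The proof is in Section C.4. Together, the three lemmas give the main result.

**Theorem 3.4** (Kloodt, 2020b, for $d=1$). *Let $\mathcal K\subset(y_0,\infty)$ and $\tilde{\mathcal K}\subset\mathbb R$ be compact.*

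*(i) Under (M1)–(M5), $\sqrt n(\hat h-h)$ converges weakly in $\ell^\infty(\mathcal K)$ to a centred Gaussian process with covariance*
$$\kappa_h(y,y')=h(y)h(y')\,P\big[\big(B\eta(y)+\Lambda(y)\psi\big)\big(B\eta(y')+\Lambda(y')\psi\big)\big].$$

*(ii) The process $\sqrt{nh_y^3}\,(\tilde h-h)$ converges weakly in $\ell^\infty(\mathcal K)$ to $h\Lambda Z_{\tilde B}$. If $t_n\asymp(\log^2n/(nh_y))^{1/4}$, then also*
$$\sup_{y\in\tilde{\mathcal K}}|\tilde h(y)-h(y)|=O_p\bigg(\Big(\frac{\log^2n}{nh_y}\Big)^{1/4}\bigg).$$

The proof is in Appendix B.

**Remark 3.5.** (a) In the notation of the source,
$$a=vD_{p,0}-(vD_{p,x})_x,\qquad b=vD_{p,y},\qquad-(a\Phi+b\Phi_y)=vD_{f,0}-(vD_{f,x})_x,$$
so $\eta$ and $\sigma^2_{\tilde B}$ are the same as there. The source uses the symbol $\psi_{\Gamma_2}$ both for the influence function of $\hat B$ (its Section B.1) and for $-\|\Gamma\|^2$ times that function (its condition (C6)). The covariance formula requires the first meaning, which is $\psi$.

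(b) The source restricts itself to $d=1$ from its Lemma 3.3 onwards. Its bandwidth conditions must indeed be changed for large $d$. They admit $d=45$, $m=26$, $h_x=n^{-1/50}$ and $h_y=n^{-1/6}$. Then $nh_x^dh_y\to0$, so at any fixed point $\hat f_{Y,X}$, and hence the denominator in $\hat\lambda$, vanishes with probability tending to one.

## 4 Conclusion

Both limit laws and the uniform rate have been obtained from Taylor's formula, Bernstein's inequality and textbook empirical process theory. No lemma of the source or of the thesis is used. The argument gives the influence function of $\hat B$ in closed form and is the same in every dimension. The bandwidth conditions for $d>1$ were chosen for simplicity, and it would be of interest to weaken them.

## A Assumptions

### A.1 Assumptions Ensuring Identification of the Model

- **(A1)** Model (1.1) holds with $\sigma>0$.
- **(A2)** The error is independent of $X$, with mean zero and variance one.
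- **(A3)** Its density $f_\varepsilon$ is continuous, and $h,g,\sigma\in C^1$.
- **(A4)** One has $\Phi\in C^1$, $v\ge0$, $\Phi_y>0$ on $\mathbb R\times S$, and $B\ne0$.

As in the source, the existence of the zero $y_0$ is part of the setting.

### A.2 Assumptions for the Convergence Results

For some $m\in\mathbb N$:

- **(B1)** The observations are i.i.d., $f_{Y,X}$ is bounded and $C^{m+1}$, and $\inf_Sf>0$.
- **(B2)** The kernels are compactly supported, of order $m$, and $C^{d+1}$.
- **(B3)** $\sqrt n(h_x^m+h_y^m)\to0$, $\ nh_x^{3d+2}/\log n\to\infty$ and $\ nh_y^{3d+2}h_x/\log n\to\infty$.
- **(B4)** $v\in C^{m+1}$.

For $d=1$ these are the assumptions of the source, without its (B5) and without $nh_x^3h_y^3/\log n\to\infty$.

By (B3), eventually $h_x,h_y\le n^{-1/(2m)}$. Hence $2m>D:=3d+2$, and so $m\ge d+2$. Also $nh_y^D\ge1/h_x$ eventually, and
$$nh_x^ih_y^k=n^{1-(i+k)/D}(nh_x^D)^{i/D}(nh_y^D)^{k/D}.$$
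Thus, for some $\kappa>0$ and large $n$,
$$nh_x^ih_y^k\ge n^\kappa\quad\text{for all integers }i,k\ge0\text{ with }i+k\le D,\ i<D.\tag{A.1}$$
Put $\delta_n=(\log n/(nh_x^dh_y))^{1/2}$ and $\delta_n'=(\log n/(nh_x^{d+2}))^{1/2}$. The cases $(i,k)=(2d,2),(2d+2,1),(0,5)$ give
$$\delta_n(\delta_n+\delta_n')=o(n^{-1/2}),\qquad u_n=o(h_y^2).\tag{A.2}$$

**Remark A.1.** For $x$ near $S$, the functions $f$ and $p$ are $C^{m+1}$, so $a,b,\lambda\in C^m$. Moreover $f_\varepsilon>0$. The source takes this smoothness for granted. It can be deduced as follows.

Suppose $h(\mathbb R)$ had a finite endpoint $\omega$. By (A4), $(\omega-g)/\sigma$ would equal an endpoint of the support of $\varepsilon$ on all of $S$. Differentiating gives $A+B\omega=0$, that is, $\omega=h(y_0)$, which is impossible. So $h(\mathbb R)=\mathbb R$, and $f_\varepsilon>0$ by (A4).

Next, $f(x)=\int_0^1f_{Y,X}(u,x)\,du\,/\,(\Phi(1,x)-\Phi(0,x))$ is $C^1$ near $S$. For any partial derivative $\partial$ in $x$, put $\nu_2=\partial\log\sigma$ and $\nu_1=\partial g-g\nu_2$. Then
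$$\partial\Phi=-(\nu_1+\nu_2h)\frac{p_y}{fh'},\qquad\partial p=(\partial\log f)\,p-\nu_1\frac{p_y}{h'}-\nu_2\frac{hp_y}{h'}.$$
The functions $1,F_\varepsilon(e),f_\varepsilon(e),ef_\varepsilon(e)$ are linearly independent: let $e\to\pm\infty$ along sequences with $ef_\varepsilon(e)\to0$. Hence so are $1,p,p_y/h',hp_y/h'$ as functions of $y$. Three suitable increments in $y$ of the second equation therefore form a locally invertible linear system for $(\partial\log f,\nu_1,\nu_2)$. Its entries are $C^m$ in $x$ by (B1), and so is its solution. Thus $f\in C^{m+1}$. The first equation gives $\Phi(0,\cdot)\in C^{m+1}$, and finally $p=f\Phi(0,\cdot)+\int_0^yf_{Y,X}\,du\in C^{m+1}$.

### A.3 Assumptions Required for the Set $M$

Let $[z_a,z_b]\subset(y_0,\infty)$ and $e_a<e_b$.

- **(M1)** $M\subset S$.
- **(M2)** $g/\sigma$ is not almost surely constant on $M$.
- **(M3)** $q_0$ and $q_1$ map $M$ into $(z_a,z_b)$.
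- **(M4), (M5)** For all $x\in M$, $e\in[e_a,e_b]$ and $c\in[B_1,B_2]$,
$$h_c(z_a)<(1-e)h_c(q_0(x))+e\,h_c(q_1(x))<h_c(z_b).$$

## B Proof of the Main Result

Below, "whp" means with probability tending to one, and $C$ is a generic constant.

**Weak convergence.** By Lemma 3.2, whp $\hat y_0+t_n<\min\mathcal K$. Lemma 3.1 and Taylor's formula then give, uniformly on $\mathcal K$,
$$h^*-h=-h\big\{B(\hat\Lambda-\Lambda)+(B^*-B)\Lambda\big\}+O_p\big(n^{-1}+|B^*-B|^2\big).$$
For $B^*=\hat B$ this is $-h\,P_n(B\eta+\Lambda\psi)+o_p(n^{-1/2})$ by Lemmas 3.1 and 3.3. The class $\{B\eta(y)+\Lambda(y)\psi\}$ is centred and Donsker, which proves (i). For $B^*=\tilde B$ it is $-h\Lambda(\tilde B-B)+o_p((nh_y^3)^{-1/2})$. Lemma 3.2 and the symmetry of $Z_{\tilde B}$ give the first part of (ii).

**The uniform rate.** Choose $R$ with $\tilde{\mathcal K}\cup\{y_1,y_2\}\subset(y_0-R,y_0+R)$. By Lemmas 3.1 and 3.2, uniformly in $0<|s|\le R$,
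$$\frac{\hat\lambda(\hat y_0+s)}s=\int_0^1\hat\lambda'(\hat y_0+us)\,du=\frac{\lambda(y_0+s)}s+O_p(u_n/h_y).$$
The ratio $\lambda(y_0+s)/s$ is bounded away from zero, and $\tilde B-B=O_p(u_n/h_y)$. Hence
$$Q(s)=\log\frac{\tilde h(\hat y_0+s)}{h(y_0+s)},\qquad t_n\le|s|\le R,$$
is well defined whp, and
$$|Q'(s)|=\Big|\frac B{\lambda(y_0+s)}-\frac{\tilde B}{\hat\lambda(\hat y_0+s)}\Big|\le\frac{O_p(u_n/h_y)}{|s|}.$$
On each of its two intervals, $Q$ therefore varies by $O_p(u_nh_y^{-1}\log n)$. This is $o_p(t_n)$, because $nh_y^5/\log^4n\to\infty$ by (A.1).

On the right interval, $Q(y_1-\hat y_0)=-\log h(y_1+y_0-\hat y_0)=O_p(u_n)$. The two intervals are linked by (2.1):
$$Q(-t_n)-Q(t_n)=\log\frac{h(y_0+t_n)}{-h(y_0-t_n)}=O(t_n).$$
The last bound holds because $\log(h(y_0+s)/s)$ is continuous at zero and has the bounded derivative $-B/\lambda(y_0+s)-1/s$.

Thus $Q=O_p(t_n)$ uniformly, and $\tilde h(\hat y_0+s)-h(y_0+s)=O_p(t_n)$ for $t_n\le|s|\le R$. For $|s|<t_n$, both terms are themselves $O_p(t_n)$. Finally, $h(y_0+s)-h(\hat y_0+s)=O_p(u_n)=o_p(t_n)$. $\square$

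## C Proof of the Auxiliary Lemmas

### C.1 Preliminary Lemmas

The following facts are taken from van der Vaart and Wellner (1996).

- A uniformly bounded class with $\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,L^2(P))}\,d\epsilon<\infty$ is Donsker (Theorem 2.5.6). This covers indicators of boxes and families that are Lipschitz in a bounded Euclidean parameter.
- Sums and products of uniformly bounded Donsker classes are Donsker (Examples 2.10.7 and 2.10.8).
- On a Donsker class, $\sqrt n(P_n-P)$ is asymptotically uniformly equicontinuous in $L^2(P)$ (Section 2.1.2).
- A ball of the Hölder space $C^{d+\gamma}(M)$ has uniform $\epsilon$-nets of log-cardinality $O(\epsilon^{-d/(d+\gamma)})$ (Theorem 2.7.1).

**Lemma C.1.** *Let $s_n\ge\log n/n$. Let $\varphi_\theta$, possibly depending on $n$, be indexed by a subset of a fixed bounded Euclidean set. Suppose that for all $\theta$ and $\delta>0$*
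$$|\varphi_\theta|\le C,\qquad P\varphi_\theta^2\le Cs_n,\qquad P\sup_{|\theta'-\theta|\le\delta}|\varphi_{\theta'}-\varphi_\theta|\le n^C\delta.$$
*Then $\sup_\theta|(P_n-P)\varphi_\theta|=O_p\big(\sqrt{s_n\log n/n}\big)$.*

**Proof.** Cover the index set by polynomially many balls of radius $n^{-C-1}$. On each ball, the pointwise supremum and infimum of $\varphi_\theta$ are bounded, have second moments $O(s_n)$, and have means at most $2/n$ apart. It therefore suffices to treat these envelopes. By Bernstein's inequality, $|P_n-P|$ exceeds $H\sqrt{s_n\log n/n}$ at a given envelope with probability at most $2n^{-H^2/(C(1+H))}$. Take $H$ large and sum over the balls. $\square$

Put $\Delta=\hat\Phi-\Phi$ and $\hat P\varphi=\int\varphi\,\hat f_{Y,X}$.

**Lemma C.2.** *Let $J$ be a compact interval.*

*(a) Uniformly on $J\times S$, the functions $\hat f-f,\ \Delta,\ \Delta_y,\ h_y\Delta_{yy}$ are $O_p(\delta_n)$, and $\Delta_x,\ h_y\Delta_{xy}$ are $O_p(\delta_n')$.*

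*(b) There are $\gamma\in(0,1)$ and $C$ such that whp the derivatives of $\hat\Phi$ up to order $d$ are bounded by $C$ and are $\gamma$-Hölder with constant $C$ along every segment in $J\times S$.*

*(c) Let $\varphi_\theta$ be a fixed, uniformly bounded family with a bounded Euclidean index set. Let it vanish for $x\notin S$ and be constant in $z$ on each side of $J$. Suppose that for all $\theta$, all small shifts $s\in\mathbb R^{1+d}$ and all $\delta>0$,*
$$P\sup_{|\theta'-\theta|+|s'-s|\le\delta}|\varphi_{\theta'}(\cdot+s')-\varphi_\theta(\cdot+s)|\le C\delta.$$
*Then $\sup_\theta|(\hat P-P_n)\varphi_\theta|=o_p(n^{-1/2})$.*

**Proof.** (a) The functions $f,f_x,p,p_x,p_y,p_{xy},p_{yy}$ are $C^m$. By Taylor's formula, their estimators have
$$\text{bias }\ O(h_x^m+h_y^m)=o(n^{-1/2})\quad\text{uniformly on }J\times S.\tag{C.1}$$
Let $K^{(-1)}(u)=\int_{-\infty}^uK$. For $|\alpha|\le d$ and $|\alpha|+k\le d+1$, apply Lemma C.1 to $K^{(k-1)}((y-Y)/h_y)\,(\partial^\alpha\mathbf K)((x-X)/h_x)$, indexed by $(y,x)$. Take $s_n=h_x^d$ if $k=0$ and $s_n=h_x^dh_y$ otherwise. This gives
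$$\partial_x^\alpha\partial_y^k(\hat p-E\hat p)=O_p\Big(\sqrt{\log n/(nh_x^d)}\;h_x^{-|\alpha|}h_y^{-(k-1/2)_+}\Big).\tag{C.2}$$
The same holds for $\hat f$ with $k=0$. The quotient rule yields (a).

(b) Derivatives of order at most $d$ have bias $O(h_x+h_y)$. By (C.2) and (A.1), these derivatives of $\hat p-p$ and $\hat f-f$ are whp bounded by $n^{-\kappa'}$ for some $\kappa'>0$. Those of order at most $d+1$ are always bounded by $n^C$. An increment along a segment of length $r$ is thus at most $\min(2n^{-\kappa'},n^Cr)\le2r^\gamma$, where $\gamma=\kappa'/(\kappa'+C)$. Apply the quotient rule again.

(c) One has $\hat P\varphi=P_n\bar\varphi$, where $\bar\varphi$ is the kernel average of the translates of $\varphi$. The differences $\bar\varphi_\theta-\varphi_\theta$ satisfy Lemma C.1 with $s_n=h_x+h_y$, and $s_n\log n\to0$. Their means are $\int\varphi_\theta\,(E\hat f_{Y,X}-f_{Y,X})$. Split the $z$-integral at the endpoints of $J$. The three parts are bounded by the biases of $\hat p$, $\hat p_y$ and $\hat f-\hat p$, so (C.1) applies. $\square$

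### C.2 Proof of Lemma 3.1

Put $V=\Delta_x-\Delta_y\Phi_x/\Phi_y$. Then
$$\frac{\hat\Phi_x}{\hat\Phi_y}-\frac{\Phi_x}{\Phi_y}=\frac V{\hat\Phi_y}=\frac V{\Phi_y}-\frac{V\Delta_y}{\Phi_y\hat\Phi_y}.$$
Integration by parts gives $\int vV/\Phi_y\,dx=\int f(a\Delta+b\Delta_y)\,dx$. With
$$N=\hat f\Delta=\hat p-\Phi\hat f,\qquad\ell(y)=\int(aN+bN_y)(y,x)\,dx,$$
this leads to the exact identity
$$\hat\lambda-\lambda=\ell-W,\qquad W=\int\Big[(\hat f-f)(a\Delta+b\Delta_y)+\frac{vV\Delta_y}{\Phi_y\hat\Phi_y}\Big]dx.$$
By Lemma C.2(a) and (A.2), uniformly on compact sets,
$$|W|+h_y|W'|=O_p\big(\delta_n(\delta_n+\delta_n')\big)=o_p(n^{-1/2}).\tag{C.3}$$

The linear term is an average, $\ell(y)=P_nl(y)$, with
$$l(y;z,x)=\bar a(y,x)K^{(-1)}\Big(\frac{y-z}{h_y}\Big)+\frac{\bar b(y,x)}{h_y}K\Big(\frac{y-z}{h_y}\Big)-\bar c(y,x).$$
Here $\bar a(y,x)=\int a(y,x+h_xu)\mathbf K(u)\,du$, and $\bar b,\bar c$ are the same averages of $b$ and $a\Phi+b\Phi_y$. The function $l$ vanishes for $x$ outside a bounded set, and its $y$-derivatives satisfy
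$$|l^{(k)}(y)|\le C\big(1+h_y^{-k-1}1\{|z-y|\le Ch_y\}\big),\qquad k=0,1,2.$$
So Lemma C.1 applies with $s_n=h_y$ to $h_yl(y)$, to $h_y^2l'(y)$, and to $h_y(l'(y)-l'(y_0))$ for $|y-y_0|\le h_y^2$. By (C.1), $E\ell$ and $E\ell'$ are $o(n^{-1/2})$. Therefore
$$\ell=O_p(u_n),\qquad\ell'=O_p(u_n/h_y),\qquad\sup_{|y-y_0|\le h_y^2}|\ell'(y)-\ell'(y_0)|=O_p(u_n).\tag{C.4}$$
With (C.3), this proves the two rates.

Let $J\subset(y_0,\infty)$ be a compact interval containing $\mathcal K$ and $y_1$. There $\lambda$ is bounded away from zero, and $u_n^2=o(n^{-1/2})$. Hence, by Fubini's theorem,
$$\hat\Lambda(y)-\Lambda(y)=-\int_{y_1}^y\frac{\ell(u)}{\lambda(u)^2}\,du+o_p(n^{-1/2})=\hat P\eta(y)+o_p(n^{-1/2}).$$
The same computation with $f_{Y,X}$ in place of $\hat f_{Y,X}$ has $N=0$, so $P\eta(y)=0$.

The first term of $\eta$ is bounded and Lipschitz in $(y,z,x)$. The second is a fixed function, bounded and Lipschitz on $J\times\mathbb R^d$, times a difference of indicators. So the class is Donsker. Its only jumps lie at $z=y$ and $z=y_1$, and $f_{Y,X}$ is bounded. Lemma C.2(c) therefore allows $\hat P$ to be replaced by $P_n$. $\square$

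### C.3 Proof of Lemma 3.2

On $J=[-|y_0|-1,|y_0|+1]$, the function $\lambda$ changes sign and satisfies $|y-y_0|\le C|\lambda(y)|$. So whp $\hat\lambda$ has a zero in $J$. In that case $\hat y_0\in J$ and
$$|\hat y_0-y_0|\le C\sup_J|\hat\lambda-\lambda|=O_p(u_n)=o_p(h_y^2).$$
By (C.3) and (C.4),
$$\tilde B-B=\lambda'(y_0)-\hat\lambda'(\hat y_0)=-P_nl'(y_0)+O_p(u_n)+o_p(n^{-1/2}h_y^{-1}).$$
Both errors are $o_p((nh_y^3)^{-1/2})$. The summands
$$h_y^{3/2}l'(y_0)=h_y^{-1/2}\,\bar b(y_0,x)K'\Big(\frac{y_0-z}{h_y}\Big)+O(h_y^{1/2})$$
have mean $o(n^{-1/2})$ and are bounded by $Ch_y^{-1/2}=o(\sqrt n)$. The substitution $z=y_0-h_yu$ shows that their second moment tends to $\sigma_{\tilde B}^2$. The Lindeberg–Feller theorem completes the proof. $\square$

### C.4 Proof of Lemma 3.3

All bounds are uniform in $x,t\in M$ and $e\in[e_a,e_b]$. The argument $x$ is often omitted. Note that $\Phi_y(q_e,x)=f_\varepsilon(e)h'(q_e)/\sigma$.

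**Step 1: the quantiles.** For $y\le-R$ and large $n$,
$$|\hat p(y,x)|\le\frac C{nh_x^d}\sum_{i=1}^n1\{Y_i\le1-R\}\Big|\mathbf K\Big(\frac{x-X_i}{h_x}\Big)\Big|\le C'p(1-R,x)+o_p(1)$$
by Lemma C.1. By Dini's theorem, $R$ can be chosen so that whp $\hat\Phi<\tau$ on $(-\infty,-R]\times M$. On $[-R,z_b]\times M$, Lemma C.2(a) shows that whp $\hat\Phi_y$ is bounded below by a positive constant. With (M3), it follows that whp $\hat q_k$ is the unique root of $\hat\Phi(\cdot,x)=F_\varepsilon(k)$ in $(z_a,z_b)$, for $k=0,1$. The mean value theorem and $\Delta=N/f+O_p(\delta_n^2)$ give
$$\hat q_k-q_k=O_p(\delta_n),\qquad h'(q_k)(\hat q_k-q_k)=-\frac{\sigma N(q_k,x)}{f\,f_\varepsilon(k)}+O_p(\delta_n^2).\tag{C.5}$$

**Step 2: the threshold.** By Lemma 3.1, $\hat h_c$ and $\hat h_c'=-c\hat h_c/\hat\lambda$ converge in probability to $h_c$ and $h_c'>0$, uniformly on $[z_a,z_b]$ and in $c$. By (M4), (M5) and compactness, whp there is for all $(c,e,x)$ a unique $\hat T=\hat T_{c,e}(x)\in(z_a,z_b)$ with
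$$\hat h_c(\hat T)=(1-e)\hat h_c(\hat q_0)+e\,\hat h_c(\hat q_1),\quad\text{and then}\quad\hat\varepsilon_{c,i}\le e\iff Y_i\le\hat T_{c,e}(X_i)\tag{C.6}$$
for $X_i\in M$. It converges uniformly in probability to the solution $T_{c,e}$ of the same equation without hats, and $T_{B,e}=q_e$.

By Lemma C.2(b), whp $\hat\lambda$ lies in a fixed ball of $C^{d-1+\gamma}$, and so $\hat h_c$ lies in a fixed ball of $C^{d+\gamma}$. The equations for $\hat q_0$, $\hat q_1$ and $\hat T$ have derivatives in the unknown that are bounded away from zero. Differentiating them $d$ times shows that whp all $\hat T_{c,e}$ lie in one fixed ball of $C^{d+\gamma}(M)$.

Consider the functions $1_M(x)1\{z\le T(x)\}$ with $T$ in that ball. A uniform $\epsilon^2$-net of the ball gives brackets of $L^2(P)$-size $O(\epsilon)$. Since $2d/(d+\gamma)<2$, this class is Donsker. Moreover $P_n\hat w_t=0$, so
$$G_n(c)(t,e)=(P_n-P)\big[\hat w_t\big(1\{z\le\hat T\}-F_\varepsilon(e)\big)\big]+P\big[\hat w_t\big(\Phi(\hat T,x)-F_\varepsilon(e)\big)\big].\tag{C.7}$$
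The first integrand lies whp in a fixed Donsker class, and $\hat w_t-w_t=O_p(n^{-1/2})$. As $Pw_t=0$, it follows that, uniformly in $c$,
$$G_n(c)(t,e)=G(c)(t,e)+o_p(1),\qquad G(c)(t,e):=P\big[w_t\,\Phi(T_{c,e},x)\big].$$

**Step 3: consistency and $\Gamma\neq0$.** If $\varphi$ is continuous on $M$ and $P[w_t\varphi]=0$ for all $t$, then $\varphi$ is constant. Indeed, $(\varphi-E[\varphi(X)\mid X\in M])f$ then integrates to zero over every set $\{x\in M:x\le t\}$.

By (M2) and (M3), $r=g/\sigma$ maps $M$ onto a nondegenerate interval in $(0,\infty)$. Fix $e\in[e_a,e_b]\setminus\{0,1\}$. A line meets the graph of a strictly convex or concave function $\phi$ on $(0,\infty)$ at most twice. Hence
$$(1-e)\phi(u)+e\phi(u')\ne\phi\big((1-e)u+eu'\big)\tag{C.8}$$
whenever $u\ne u'$ and all three arguments are positive. In both uses below, positivity follows from (M5).

Let $\vartheta=c/B\ne1$. Since $h_c=h^\vartheta$, one has $\Phi(T_{c,e},x)=F_\varepsilon(\mu(r))$ with
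$$\mu(r)=\big((1-e)r^\vartheta+e(r+1)^\vartheta\big)^{1/\vartheta}-r.$$
With $\phi(u)=u^{1-1/\vartheta}$, (C.8) gives
$$\mu'(r)=\frac{(1-e)\phi(r^\vartheta)+e\phi((r+1)^\vartheta)}{\phi\big((1-e)r^\vartheta+e(r+1)^\vartheta\big)}-1\neq0.$$
So $\Phi(T_{c,e},x)$ is not constant on $M$, and $G(c)\ne0$. As $G$ is jointly continuous and $G(B)=0$, the uniform convergence in Step 2 yields $\hat B\to B$ in probability.

Likewise, $\Lambda=-B^{-1}\log h$ gives $\Gamma(t,e)=-B^{-1}f_\varepsilon(e)P[w_t\,\nu(r)]$ with
$$\nu(r)=(r+e)\log(r+e)-(1-e)r\log r-e(r+1)\log(r+1).$$
By (C.8) with $\phi=\log$, one has $\nu'\ne0$. Hence the continuous function $\Gamma$ is not zero.

**Step 4: the expansion.** Let $c=c_n\in[B_1,B_2]$ be any random sequence tending to $B$ in probability. Put
$$\rho=\delta_n+|c-B|,\qquad\chi=B(\hat\Lambda-\Lambda)+(c-B)\Lambda.$$
By (A.2), $\rho^2=o_p(n^{-1/2}+|c-B|)$. On $[z_a,z_b]$, Lemma 3.1 gives
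$$\hat h_c=h-h\chi+O_p(\rho^2),\qquad\hat h_c'=h'+O_p(\rho).$$
With (C.5) and (C.6), this shows first that $\hat T-q_e=O_p(\rho)$. Consequently, each of the three pairs $(\hat q,q)=(\hat T,q_e),(\hat q_0,q_0),(\hat q_1,q_1)$ satisfies
$$\hat h_c(\hat q)=h(q)-(h\chi)(q)+h'(q)(\hat q-q)+O_p(\rho^2).$$
Insert these expansions into (C.6). The terms $h(q)$ cancel, and what remains is an expression for $h'(q_e)(\hat T-q_e)$. Multiplying it by $f_\varepsilon(e)/\sigma$ and using (C.5) gives
$$\begin{aligned}\Phi(\hat T,x)-F_\varepsilon(e)={}&\frac{f_\varepsilon(e)}\sigma\big\{(h\chi)(q_e)-(1-e)(h\chi)(q_0)-e(h\chi)(q_1)\big\}\\&-\frac{f_\varepsilon(e)}f\Big\{(1-e)\frac{N(q_0,x)}{f_\varepsilon(0)}+e\frac{N(q_1,x)}{f_\varepsilon(1)}\Big\}+O_p(\rho^2).\end{aligned}$$

The left side is $o_p(1)$. So $\hat w_t$ may be replaced by $w_t$ in the second term of (C.7), at a cost of $o_p(n^{-1/2})$. That term becomes
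$$L\chi(t,e)-f_\varepsilon(e)\,\hat P\big[w_t\{(1-e)\xi_0+e\xi_1\}\big]+o_p(n^{-1/2}+|c-B|).$$
The functions $w_t\xi_k$ are piecewise constant, with values Lipschitz in $t$. They jump only across the faces of $M$ and of $\{x\in M:x\le t\}$, and across the Lipschitz graph of $q_k$. A $\delta$-neighbourhood of a small translate of these surfaces has probability $O(\delta)$. Lemma C.2(c) therefore replaces $\hat P$ by $P_n$.

By equicontinuity, the first term of (C.7) equals $f_\varepsilon(e)P_n[w_t\xi_e]+o_p(n^{-1/2})$. By Lemma 3.1, $L\chi=B\,P_nL\eta+(c-B)\Gamma+o_p(n^{-1/2})$. Altogether,
$$G_n(c)=P_n\zeta+(c-B)\Gamma+o_p(n^{-1/2}+|c-B|).\tag{C.9}$$

**Step 5: the minimiser.** The functions $\zeta(t,e)$ are uniformly bounded and centred. Hence $\psi$ is bounded and centred, and $E\|P_n\zeta\|^2=O(1/n)$. Since $\Gamma\ne0$, (C.9) and $\|G_n(\hat B)\|\le\|G_n(B)\|$ give $\hat B-B=O_p(n^{-1/2})$.

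Put $\bar B=B+P_n\psi$, which lies in $[B_1,B_2]$ whp. Then $P_n\zeta+(\bar B-B)\Gamma$ is orthogonal to $\Gamma$. Applying (C.9) at $\hat B$ and at $\bar B$ yields, whp,
$$0\ge\|G_n(\hat B)\|^2-\|G_n(\bar B)\|^2=(\hat B-\bar B)^2\|\Gamma\|^2+o_p(1/n).$$
Thus $\hat B=\bar B+o_p(n^{-1/2})$. $\square$
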